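\documentclass{ifacconf}
\usepackage{amsmath,amssymb,natbib,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Connectivity-Preserving Formation Control of Double Integrators from
Relative Measurements: Order-Optimal Number of Updates without Continuous
Listening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how often moving double-integrator agents with only
relative measurements must update their piecewise constant inputs in order to
reach a formation without losing a link. The model is noise-free, the initial
velocities have bounded spread, and information crosses the graph at bounded
speed. On every connected graph of large diameter $D$, some agent needs
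$\Omega(\log D/\log\log D)$ expected updates in the worst case, even if all
agents know the graph and listen continuously. A self-triggered controller
attains this order for every agent. It reaches the formation in finite time,
with an input bound and a minimum inter-event time that do not depend on the
number $n$ of agents. For any fixed $\delta>0$, its expected total number of
triggerings, which include all sensing, broadcasting and listening, is
$O(n\log^{1+\delta}n)$. Every self-triggered controller needs
$\Omega(n\log n)$ on a path. The controller uses a common clock, private random
numbers, messages of unrestricted length, a known bound on the velocity spread,
and an initial distance margin that is necessary up to a constant factor.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Mobile agents with a limited communication radius must keep their links while
they move into formation. For single integrators, \cite{Ji2007} achieved this
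with edge-tension functions. Second-order agents with bounded inputs were
studied by \cite{Notarstefano2006} and \cite{Yang2018}, among others. For such
agents the problem has deadlines, since two neighbors that drift apart cannot
wait until the whole network has agreed on a velocity.

Event-triggered control aims to solve such problems with few actions, see e.g.,
\cite{Dimarogonas2012}, \cite{Seyboth2013}. It was combined with connectivity
preservation by \cite{Yu2012} and \cite{Yi2016}, see also \cite{Yi2017},
\cite{Guinaldo2020}. \cite{Yi2016} obtained exponential convergence without
Zeno behavior, and pointed out two drawbacks of their design. The agents have
to listen continuously, and the double-integrator controller feeds back the
absolute velocity continuously. In addition, the guaranteed inter-event time
deteriorates as the network grows. These works do not determine how many events
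are actually needed.

We address this question when both drawbacks are removed. Let $\tau$ be the
minimum inter-event time, $\bar u$ the input bound, $V$ a bound on the
difference of any two initial velocities, and $\mu$ the initial slack of the
links. Measurements are exact and there are no disturbances. With these
parameters fixed, the results are as follows.

First, connectivity preservation has a price that grows with the network. On
every graph of large diameter $D$, every controller with relative measurements,
piecewise constant inputs and bounded information speed needs
$\Omega(\log D/\log\log D)$ expected input updates at some agent, for some
initial velocities. Without listening, $\Omega(\log D)$ triggerings per agent
are needed on average along a longest shortest path (Theorem~\ref{thmlower}).

Second, if $\mu\ge C(V\tau+V^2/\bar u)$, then a self-triggered controller that
knows nothing about the graph reaches the formation in finite time, with
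$O(\log D/\log\log D)$ updates at every agent. Its expected total number of
triggerings is $O(n\log^{1+\delta}n)$, and $C$ depends only on $\delta>0$ and
the space dimension (Theorem~\ref{thmmain}). Thus the optimal number of updates
per agent has order $\log D/\log\log D$ on every graph. The margin condition and
the settling time are optimal up to constant factors on paths. The controller
is randomized, knows $V$, and uses a common clock and messages of unrestricted
length.

The main tool is a triggering schedule under which every agent learns its
$r$-hop neighborhood by time $O(r\tau)$, for all $r$
(Theorem~\ref{thmschedule}). The closest results concern sleeping nodes in
distributed computing. \cite{Chang2018} showed that broadcasting needs
$\Omega(\log n)$ wake-ups at some node. They attained optimal time and expected
energy on paths, and asked whether the two can be minimized together in general.
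\cite{Barenboim2021} solve global problems with $O(\log n)$ wake-ups per node,
but not in time $O(D)$. On general graphs, \cite{Dani2022} and
\cite{Ghaffari2024} achieve polylogarithmically many wake-ups with a
polylogarithmic slowdown. In our controller such a slowdown would force $\tau$
to shrink with $n$. Our schedule has constant slowdown on every graph, which to
our knowledge is new. Unlike those papers, we bound the total number of wake-ups
and not the number at each node, and we do not treat message size or radio
collisions.

Several ideas are borrowed. The links in the schedule adapt the bunches of
\cite{Thorup2005} and the doubly exponential growth argument of
\cite{Elkin2004}. These are interleaved as in \cite{BenLevy2020} and
\cite{Neiman2021}, which is the source of the exponent $1+\delta$. What is added
here is a construction that the agents can compute in real time, and an analysis
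in which the cost telescopes over all scales. The velocity targets use the
extension formula of \cite{McShane1934}. The lower bound uses finite propagation
speed as in \cite{Farnam2018}, and indistinguishability at many scales as in
\cite{Fan2004}.

Section~\ref{secpre} fixes the model. Section~\ref{seclower} proves the lower
bounds. Sections~\ref{secschedule} and~\ref{seccontrol} construct the schedule
and the controller. Section~\ref{secexamples} gives examples, and
Section~\ref{secconclusions} concludes.

\noindent{\bf Notation}: $\|\cdot\|$ is the Euclidean norm, $|S|$ is the number
of elements of $S$, and $a_+=\max\{a,0\}$. The vector ${\bf 1}\in\mathbb R^p$
has all entries equal to one, and ${\bf e}\in\mathbb R^p$ is a fixed unit
vector. Maxima of vectors are taken coordinatewise. $\mathbb P$, $\mathbb E$ and
$\mathbb I[\cdot]$ denote probability, expectation and indicator.

\section{PRELIMINARIES}\label{secpre}

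\subsection{Graph Theory}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with
$n\ge2$ nodes, graph distance $\dist$ and diameter $D$. For real $r\ge0$, let
$B(v,r)=\{z:\dist(v,z)\le r\}$. A ball either is the whole graph, which has at
least $D+1$ nodes, or contains a node at each distance $0,\dots,\lfloor r\rfloor$
from its center. Hence
\begin{align}\label{ball}
|B(v,r)|-1\ge\lfloor r\rfloor\ge r/2,\qquad 1\le r\le D.
\end{align}

\subsection{Formation Control Problem}

Agent $i\in\mathcal V$ has position $x_i\in\mathbb R^p$, velocity $q_i$ and
dynamics
\begin{align}\label{double}
\dot x_i(t)=q_i(t),\qquad \dot q_i(t)=u_i(t).
\end{align}
The communication radius is $\Delta>0$, and the formation is given by
displacements $d_{ij}$, $(i,j)\in\mathcal E$.

\begin{assumption}\label{assum}
There are points $x_i^*$ with $x_i^*-x_j^*=d_{ij}$ and $\|d_{ij}\|\le\Delta$ for
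all $(i,j)\in\mathcal E$. For some $\mu\in(0,\Delta]$ and $V>0$,
\begin{align}
\|x_i(0)-x_j(0)\|&\le\Delta-\mu,&&(i,j)\in\mathcal E,\label{initx}\\
\|q_i(0)-q_j(0)\|&\le V,&&i,j\in\mathcal V.\label{initq}
\end{align}
\end{assumption}

As in \cite{Yi2016}, {\it connectivity is preserved} if
$\|x_i(t)-x_j(t)\|\le\Delta$ for all $(i,j)\in\mathcal E$ and $t\ge0$. The
formation is {\it reached by time} $T$ if $x_i(t)-x_j(t)=d_{ij}$ for all
$(i,j)\in\mathcal E$ and $t\ge T$.

\subsection{Controllers}

Fix $\tau>0$. Inputs are piecewise constant and right-continuous, and an
{\it update} of agent $i$ is a jump of $u_i$. A controller may use random
numbers that are independent of the initial state. All its maps are assumed
measurable. The {\it relative state} of an edge $(i,j)$ is
$(x_i-x_j,q_i-q_j)$.

\begin{definition}
A controller is $\tau$-{\it causal} if, for fixed random numbers, the input of
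agent $i$ on $[0,t]$ is determined by the initial relative states of the edges
with both ends in $B(i,2t/\tau+2)$.
\end{definition}

Such a controller may be tailored to $\mathcal G$, listen continuously and send
any number of messages.

\begin{definition}
A controller is {\it self-triggered} if every agent acts only at its triggering
times, which lie in $\{0,\tau,2\tau,\dots\}$ and include $0$. At a triggering
time the agent does the following, in this order. It senses the relative states
of its edges. It broadcasts one message. It receives the messages of those
neighbors that trigger at the same time, and knows which edge each came from.
It sets its input and its next triggering time, which may be infinite.
\end{definition}

In each time step, sensing moves information by at most one hop, and so does
broadcasting. By induction, the whole memory of a self-triggered agent $i$ at
time $t$, including its next triggering time, is determined by the random
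numbers and the initial relative states in $B(i,2t/\tau+2)$. In particular,
self-triggered controllers are $\tau$-causal.

\section{Formation Control with Connectivity Preservation: Lower Bounds}
\label{seclower}

An agent cannot detect a velocity that it shares with all the agents it has
heard from. We hide such a velocity at each of many scales.

\begin{theorem}\label{thmlower}
Let $v_0,\dots,v_D$ be a shortest path between two nodes at distance $D$. Fix
the initial positions. Consider a $\tau$-causal controller for (\ref{double})
that preserves connectivity with probability one for all initial velocities
satisfying (\ref{initq}). Let $N\ge1$ and $\Lambda\ge2$ be integers with
$32\Lambda^{N-1}\le D+1$.
\begin{description}
\item[(i)] If $\Lambda\ge64N\Delta/(V\tau)$, then for some initial velocities
satisfying (\ref{initq}), the expected total number of updates of
$v_0,\dots,v_D$ is at least $N(D+1)/16$.
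\item[(ii)] If $\Lambda>32\Delta/(V\tau)$, the controller is self-triggered and
all initial velocities are equal, then with probability one these agents trigger
at least $N(D+1)/8$ times in total.
\end{description}
For fixed $\Delta/(V\tau)$ and large $D$, one can take $N$ of order
$\ln D/\ln\ln D$ in (i), and of order $\ln D$ in (ii).
\end{theorem}

\begin{pf}
Let $\ell_j=16\Lambda^{j-1}$ and $s_j=\Lambda^{j-1}\tau$. For $1\le j\le N$, the
{\it block} of agent $i$ at level $j$ is
\[
\sigma_j(i)=\lfloor\dist(v_0,i)/\ell_j\rfloor.
\]
Call $(a,b)=(v_l,v_{l+\ell_j})$ a {\it $j$-pair} if, for some even $c\ge0$,
\[
(c+\tfrac14)\ell_j\le l<(c+\tfrac34)\ell_j,\qquad (c+2)\ell_j\le D+1.
\]
The $j$-pairs are disjoint. Since $2\ell_j\le D+1$, their number is
$\lfloor(D+1)/(2\ell_j)\rfloor\ell_j/2\ge(D+1)/8$.

We have $2s_j/\tau+2\le\ell_j/4$. So for a $j$-pair, the ball that determines
the input of $a$ on $[0,s_j]$ lies in block $c$, and the ball of $b$ lies in
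block $c+1$. Connectivity preservation implies
\begin{align}\label{pairbound}
\|x_b(s_{j+1})-x_a(s_{j+1})\|\le\ell_j\Delta.
\end{align}

{\bf (i)} Let $\xi_{j,c}$ be independent and uniform on $[0,1]$, and set
\[
q_i(0)=\frac VN\sum_{j=1}^N\xi_{j,\sigma_j(i)}\,{\bf e}.
\]
Then (\ref{initq}) holds. Fix a $j$-pair. Condition on the random numbers of the
controller and on all these variables except $\xi=\xi_{j,c+1}$. The relative
states inside block $c$ and inside block $c+1$ do not depend on $\xi$. Hence
neither do $u_a$ and $u_b$ on $[0,s_j]$.

If neither agent updates in $(s_j,s_{j+1}]$, their inputs keep the values they
have at $s_j$. In that case
\[
x_b(s_{j+1})-x_a(s_{j+1})=z+\frac VNs_{j+1}\,\xi\,{\bf e},
\]
where $z$ does not depend on $\xi$. By (\ref{pairbound}), $\xi$ must then lie in
a fixed interval of length at most
\[
\frac{2\ell_j\Delta N}{Vs_{j+1}}=\frac{32N\Delta}{\Lambda V\tau}\le\frac12 .
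\]
So with probability at least $1/2$, one of $a,b$ updates in $(s_j,s_{j+1}]$.
These time intervals are disjoint. Summing over pairs and levels gives at least
$N(D+1)/16$ expected updates. By Fubini's theorem, the same bound holds for some
fixed initial velocities.

{\bf (ii)} Fix a $j$-pair and suppose that neither agent triggers in
$(s_j,s_{j+1}]$. Consider a second run with the same random numbers, in which
$V{\bf e}$ is added to the initial velocity of every $i$ with
$\sigma_j(i)\ge c+1$. At time $s_j$ the memories of $a$ and $b$ are the same as
in the first run. So they again do not trigger, and their inputs on
$[0,s_{j+1}]$ are unchanged.

The values of $x_b-x_a$ at $s_{j+1}$ in the two runs therefore differ by a
vector of norm $Vs_{j+1}>2\ell_j\Delta$. Thus (\ref{pairbound}) fails in one of
the runs, which has probability zero. Summing over the finitely many pairs and
levels proves (ii).

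For the last claim, take the smallest permitted $\Lambda$. In (i), let
$N=\lfloor\ln D/(2\ln\ln D)\rfloor$. For large $D$ we get $\Lambda\le\ln D$, and
so $\Lambda^N\le\sqrt D$. In (ii), $\Lambda$ is constant.
\end{pf}

\section{Information Exchange without Continuous Listening}\label{secschedule}

This section assumes that all edges of $\mathcal G$ remain available. The
controller in Section~\ref{seccontrol} will ensure this. Nodes are denoted by
$a,b,v,z$, and $j$ denotes a level.

Given $\delta>0$, fix an integer $k\ge20$ such that
\[
\lambda=40k,\qquad\gamma=k/4,\qquad\nu=\ln\lambda/\ln\gamma
\]
satisfy $\nu\le1+\delta$. This is possible since $\nu\to1$ as $k\to\infty$. Note
that $\nu>1$ and $2^{k/2}\ge\lambda$. Let $\rho_j=\lambda^j$ and
\begin{align}\label{K}
K=16\lambda^2.
\end{align}

At time $0$, each node $v$ draws a {\it mark} $\theta_v$, independently and
uniformly from $(0,1)$, and broadcasts it. With probability one the marks are
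distinct, and they serve as names. The {\it record} of $v$ lists its mark and,
for each neighbor, that neighbor's mark, the desired displacement and the
initial relative state. At each later triggering time, a node broadcasts all the
records it holds. It remains to choose these times.

The {\it best} node of a set is the one with the smallest mark. We write
$\theta(v,r)$ for the smallest mark in $B(v,r)$.

\subsection{Stations and Links}

Call $v$ {\it $j$-settled} if
\[
\rho_j\theta_v\le1\quad\text{or}\quad
\theta\big(v,\sqrt{\rho_j/\theta_v}\big)>\theta_v/2.
\]
Every node is $0$-settled. For $j\ge1$, define $f_j(v)$ as follows. Move from
$v$ to the best node of $B(v,3\rho_j)$. Then, as long as the current node $z$ is
not $j$-settled, move to the best node of $B(z,\sqrt{\rho_j/\theta_z})$. The
final node is $f_j(v)$. The {\it stations} of $v$ are $\pi_0(v)=v$ and
$\pi_j(v)=f_j(\pi_{j-1}(v))$.

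\begin{lemma}\label{lemstation}
The node $\pi_j(v)$ is $j$-settled. For $j\ge1$,
\[
\sum_{l=1}^j\dist(\pi_{l-1}(v),\pi_l(v))\le7\rho_j,\qquad
\theta_{\pi_j(v)}\le\theta(v,2\rho_j).
\]
\end{lemma}

\begin{pf}
Each move after the first starts at a node $z$ with $\rho_j\theta_z>1$. It has
length at most $\rho_j/\sqrt{\rho_j\theta_z}$ and at least halves the mark.
Counting backwards from the last move, these moves have total length at most
$\rho_j\sum_{l\ge0}2^{-l/2}<3.5\rho_j$. So $\dist(v,f_j(v))\le6.5\rho_j$.
Summing over the levels gives the first inequality. The second holds because
$B(v,2\rho_j)\subseteq B(\pi_{j-1}(v),3\rho_j)$ and marks do not increase along
the moves.
\end{pf}

For $j\ge1$, let $w_j(v)=\max\{2,(\rho_j\theta_v)^{-1/2}\}$. The set $Z_j(v)$ of
{\it contacts} of $v$ consists of the nodes $z$ such that, for some
$l\in\{1,\dots,2k\}$,
\[
z\in B(v,15l\rho_j),\qquad\theta_z\le w_j(v)\,\theta(v,15l\rho_j).
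\]
Nodes with small marks are rare, so they are allowed more contacts. Call $v$
{\it $j$-crowded} if
\begin{align}\label{crowded}
\theta(v,30k\rho_j)<\theta_v/w_j(v)^k.
\end{align}

\begin{lemma}\label{lemcontact}
If $a$ is not $j$-crowded and $\dist(a,b)\le15\rho_j$, then
$Z_j(a)\cap Z_j(b)\ne\emptyset$.
\end{lemma}

\begin{pf}
Let $\eta_l=\theta(a,15l\rho_j)$. Since $\eta_0/\eta_{2k}\le w_j(a)^k$, some odd
$l\le2k-1$ satisfies $\eta_{l-1}\le w_j(a)\eta_{l+1}$. Let $z$ be the best node
of $B(b,15l\rho_j)$, so that $z\in Z_j(b)$. This ball contains
$B(a,15(l-1)\rho_j)$ and is contained in $B(a,15(l+1)\rho_j)$. Hence
$\theta_z\le\eta_{l-1}\le w_j(a)\eta_{l+1}$, and $z\in Z_j(a)$.
\end{pf}

The schedule runs in stages $J=0,1,\dots$. Stage $J$ uses level $J$ everywhere,
and lower levels only near crowded stations. Let $A_J=\mathcal V$ and, for
$j=J,\dots,1$,
\[
A_{j-1}=\bigcup\{B(v,\rho_j):v\in A_j,\ \pi_j(v)\text{ is $j$-crowded}\}.
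\]
Let $S_j=\pi_j(A_j)$. We write $S_j^J$ when the stage matters. The {\it links}
of stage $J$ are
\begin{description}
\item[(L1)] $\{v,z\}$ for $1\le j\le J$, $v\in S_j$ and $z\in Z_j(v)$;
\item[(L2)] $\{v,f_{j+1}(v)\}$ for $0\le j<J$ and $v\in S_j$;
\item[(L3)] the edges of $\mathcal G$ with both ends in $A_0$.
\end{description}
The {\it length} of a link is the graph distance between its ends. Its
{\it route} is a shortest path between them, with ties broken by the
lexicographic order of the marks, read from the end with the smaller mark. Links
of length zero are ignored.

The next lemma shows that links approximate distances within a constant factor,
whatever the marks are.

\begin{lemma}\label{lemroute}
Any two nodes of $S_J$ at distance at most $(2\lambda^2+14)\rho_J$ are joined by
a chain of links of total length at most $5\rho_{J+3}$.
\end{lemma}

\begin{pf}
For $v\in A_0$, let $P_0(v)=v$. For $j\ge1$ and $v\in A_j$, let
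$P_j(v)=P_{j-1}(v)$ if $v\in A_{j-1}$, and $P_j(v)=\pi_j(v)$ otherwise. Then
$P_j(v)=\pi_l(v)$ for some $l$ with $v\in A_l\cap\dots\cap A_j$. By
Lemma~\ref{lemstation}, links (L2) of total length at most $7\rho_j$ join
$P_j(v)$ to $\pi_j(v)$.

We claim that if $a,b\in A_j$ and $\dist(a,b)\le\rho_j$, then $P_j(a)$ and
$P_j(b)$ are joined by links of total length at most $2\lambda\rho_j$. For $j=0$
this follows from (L3). Let $j\ge1$.

Suppose that $\pi_j(a)$ is not $j$-crowded. Since
$\dist(\pi_j(a),\pi_j(b))\le15\rho_j$, the two stations have a common contact by
Lemma~\ref{lemcontact}. This gives a chain of length at most
$(60k+14)\rho_j\le2\lambda\rho_j$.

Suppose that $\pi_j(a)$ is $j$-crowded. Then a shortest path from $a$ to $b$
lies in $A_{j-1}$, and $P_j=P_{j-1}$ at $a$ and $b$. Cut this path into at most
$\lambda$ pieces of length at most $\rho_{j-1}$. The induction hypothesis gives
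total length at most $\lambda\cdot2\lambda\rho_{j-1}=2\lambda\rho_j$. This proves
the claim.

The two nodes in the lemma are $\pi_J(a)$ and $\pi_J(b)$ for some $a,b$ with
$\dist(a,b)\le(2\lambda^2+28)\rho_J$. Apply the claim along a shortest path from
$a$ to $b$. The total length is at most
$(2\lambda(2\lambda^2+28)+14)\rho_J\le5\lambda^3\rho_J$.
\end{pf}

A station of low level is used in a late stage only if the smallest mark around
it drops very sharply.

\begin{lemma}\label{lemdrop}
Let $v\in S_j^J$, and let $h\ge0$ be the smallest integer with
$\rho_j\theta_v\le\lambda^h$. If $m=J-j-h-3\ge0$, then
\begin{align}\label{drop}
\theta(v,\rho_{J+1})<e^{-\gamma^m}\theta(v,\rho_{J-1}).
\end{align}
\end{lemma}

\begin{pf}
By the definition of the sets $A_l$, there are nodes $a_l\in A_l$,
$j\le l\le J$, with the following properties. Writing $v_l=\pi_l(a_l)$, we have
$v_j=v$. For $l>j$, the node $v_l$ is $l$-crowded and
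$\dist(a_{l-1},a_l)\le\rho_l$.

Since $30k+7\le\lambda$, we have
$B(v_l,30k\rho_l)\subseteq B(a_{l+1},2\rho_{l+1})$. So Lemma~\ref{lemstation}
gives
\[
\theta_{v_{l+1}}\le\theta(v_l,30k\rho_l),\qquad j\le l<J.
\]
Let $W_l=1/(\rho_l\theta_{v_l})$. Then
$W_{j+1}\ge W_j/\lambda\ge\lambda^{-h-1}$. For $j<l<J$, (\ref{crowded}) and
$2^{k/2}\ge\lambda$ give
\[
W_{l+1}\ge W_l\,w_l(v_l)^k/\lambda\ge W_l\max\{2,\sqrt{W_l}\}^{k/2}.
\]
Thus $W_{l+1}\ge\lambda W_l$, and $W_{l+1}\ge W_l^\gamma$ whenever $W_l\ge1$.
Using the first bound $h+2$ times gives $W_{j+h+3}\ge\lambda$. Using the second
bound $m$ times then gives $W_J\ge\lambda^{\gamma^m}\ge e^{\gamma^m}$. Since
$v_J$ is $J$-crowded,
\[
\theta(v_J,30k\rho_J)<\theta_{v_J}/W_J\le e^{-\gamma^m}\theta_{v_J}.
\]

Finally, $\dist(v,a_J)\le7\rho_j+\rho_{j+1}+\dots+\rho_J\le1.5\rho_J$. Therefore
$B(v_J,30k\rho_J)\subseteq B(v,\rho_{J+1})$ and
$B(v,\rho_{J-1})\subseteq B(a_J,2\rho_J)$. The second inclusion and
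Lemma~\ref{lemstation} give $\theta_{v_J}\le\theta(v,\rho_{J-1})$. Hence
(\ref{drop}) holds.
\end{pf}

\subsection{The Schedule}

A {\it slot} is one of the times $\tau,2\tau,\dots$. Let
$T_J=16\rho_{J+2}\tau$. A node recognizes that it holds all records when every
mark mentioned in its records has a record of its own.

\noindent{\it Self-Triggered Algorithm-1 (STA-1)}:
\begin{algorithmic}[1]
\State Every node forms its record at time $0$, triggers in the first $2\lambda$
slots, and sets $J=0$;
\State Every node triggers at $T_J$. It stops if it holds all records and
$D\le2\rho_{J+1}$;
\State Every node computes its distance to $S_J$ and the routes of stage $J$
that contain it;
\State In the next $7\rho_J$ slots, indexed by $l=7\rho_J,\dots,1$, the nodes at
distance $l$ or $l-1$ from $S_J$ trigger;
\State In the next $15\rho_{J+3}$ slots, every route with edges
$e_1,\dots,e_\ell$ runs periodically through
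$e_1,\dots,e_\ell,e_\ell,\dots,e_1$, one edge per slot. Both ends of the current
edge trigger;
\State Step 4 is repeated in the order $l=1,\dots,7\rho_J$;
\State Every node increases $J$ by one and returns to Step 2.
\end{algorithmic}

Steps 4--6 end before $T_{J+1}$, since
$15\rho_{J+3}+14\rho_J<16(\rho_{J+3}-\rho_{J+2})$.

\begin{theorem}\label{thmschedule}
Let $\delta>0$ and let $K$ be given by (\ref{K}). On every connected graph whose
edges remain available, STA-1 is self-triggered and needs no prior knowledge of
the graph. Moreover,
\begin{description}
\item[(i)] with probability one, for every integer $r\ge1$, every node $v$ holds
the records of $B(v,r)$ at time $Kr\tau$, and no node triggers after time
$KD\tau$;
\item[(ii)] the expected total number of triggerings is at most
$Cn(\ln n)^{1+\delta}$, where $C$ depends only on $\delta$.
\end{description}
\end{theorem}

\begin{pf}
{\bf (i)} We show by induction that at time $T_J$ every node $v$ holds the
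records of $B(v,2\rho_{J+1})$. For $J=0$ this follows from Step 1. Assume it for
$J$. If $D\le2\rho_{J+1}$, all nodes hold all records and stop. Otherwise no
node stops.

We first check that Step 3 can be carried out. Let $j\le J$. The station
$\pi_j(v)$ is determined by the records of $B(v,8\rho_J)$. Whether it is crowded
is determined by those of $B(v,(30k+7)\rho_J)$. Since
$\rho_1+\dots+\rho_J\le2\rho_J$, membership of $v$ in $A_j$ is determined by
$B(v,(30k+9)\rho_J)$. Hence membership of $v$ in $S_j$, the links that $v$
contributes, and their routes are determined by $B(v,(30k+16)\rho_J)$. Routes
have length at most $30k\rho_J$, and every node is within $7\rho_J$ of $S_J$. So
Step 3 needs only the records within distance
$(60k+16)\rho_J\le2\rho_{J+1}$.

Now let $\dist(a,b)\le2\rho_{J+2}$. Let $a'$ and $b'$ be nodes of $S_J$ nearest
to $a$ and $b$. Step 4 carries the record of $a$ to $a'$. In Step 5, a record
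held at one end of a link of length $\ell$ reaches the other end within $3\ell$
slots. Since $\dist(a',b')\le(2\lambda^2+14)\rho_J$, Lemma~\ref{lemroute} shows
that the record reaches $b'$. Step 6 carries it to $b$. This completes the
induction.

For $r\le2\lambda$, the records of $B(v,r)$ arrive by time $r\tau$. For
$2\rho_{J+1}<r\le2\rho_{J+2}$, they arrive by time
$T_{J+1}=16\lambda^2\rho_{J+1}\tau\le Kr\tau$. The same estimate with $r=D$,
together with $T_0=K\tau$, bounds the stopping time.

{\bf (ii)} Below, $C$ denotes constants that depend only on $\delta$, and sums
over $J$ run over the executed stages. These are the stages with
$2\rho_{J+1}<D$, so there are at most $\log_\lambda D$ of them. All steps other
than Step 5 cost at most $Cn(1+\ln D)$ triggerings in total.

Let $\zeta_0(v)=1$, and $\zeta_j(v)=|Z_j(v)|\ge1$ for $j\ge1$. In one slot of
Step 5, each link of type (L1) or (L2) causes at most two triggerings. All links
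of type (L3) together cause at most $|A_0|=|S_0|$. So Step 5 costs at most
$60\lambda^3\sum_vY_v$ over all stages, where
\[
Y_v=\sum_J\sum_{j=0}^J\rho_J\,\zeta_j(v)\,\mathbb I[v\in S_j^J].
\]
Fix $v$ and $j\le J$, and condition on $\theta_v=s/\rho_j$, where $0<s<\rho_j$.
Write $\mathbb P_s$ and $\mathbb E_s$ for this conditioning, and let
$w(s)=\max\{2,s^{-1/2}\}$. We need three estimates.

First,
\begin{align}\label{est1}
\mathbb P_s(v\text{ is $j$-settled})\le e^{(1-\sqrt s)/4}.
\end{align}
This is trivial for $s\le1$. For $s>1$, the radius $R=\rho_j/\sqrt s$ lies in
$[1,D]$. By (\ref{ball}), at least $R/2$ other nodes must then have marks above
$s/(2\rho_j)$. This has probability at most $e^{-\sqrt s/4}$.

Second,
\begin{align}\label{est2}
\big(\mathbb E_s\zeta_j(v)^2\big)^{1/2}\le6k\,w(s).
\end{align}
This is trivial for $j=0$. For $j\ge1$, consider one of the $2k$ balls that
define $Z_j(v)$. If it equals $\{v\}$, it contributes one contact. Otherwise let
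it have $N\ge1$ nodes other than $v$, and let $\eta$ be their smallest mark. The
ball contributes at most $2+X$ contacts, where $X$ counts those of the remaining
$N-1$ nodes whose marks are at most $w\eta$, with $w=w(s)$. Given $\eta$, these
marks are independent and uniform on $(\eta,1)$. So $X$ is binomial with success
probability at most $w\eta$. Since $\mathbb E\eta\le1/N$ and
$\mathbb E\eta^2\le2/N^2$, we get $\mathbb E_sX^2\le w+2w^2\le4w^2$. Each ball
therefore contributes at most $2+2w\le3w$ in the $L^2$ norm, which gives
(\ref{est2}).

Third, let $\Gamma_0(v)=0$ and
\[
\Gamma_J(v)=\ln\frac{|B(v,\rho_{J+1})|}{|B(v,\rho_{J-1})|},\qquad J\ge1.
\]
The event (\ref{drop}) requires a node of the larger ball, outside the smaller
one, with a mark below $e^{-\gamma^m}\theta(v,\rho_{J-1})$. The minimum of $N$
independent uniform marks has mean $1/(N+1)$, so
$\mathbb E_s\theta(v,\rho_{J-1})\le1/|B(v,\rho_{J-1})|$. Independence and the
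union bound give
\begin{align}\label{est3}
\mathbb P_s\big((\ref{drop})\text{ holds}\big)\le e^{\Gamma_J(v)-\gamma^m}.
\end{align}

Let $h(s)\ge0$ be the smallest integer with $s\le\lambda^{h(s)}$. Define
$\chi_{J,m}=\min\{1,e^{(\Gamma_J(v)-\gamma^m)/4}\}$ for $m\ge0$, and
$\chi_{J,m}=1$ for $m<0$. Take $m=J-j-h(s)-3$. If $v\in S_j^J$, then $v$ is
$j$-settled, and (\ref{drop}) holds when $m\ge0$. The probability of an
intersection of two events is at most the geometric mean of their probabilities.
So the Cauchy--Schwarz inequality and (\ref{est1})--(\ref{est3}) give
\[
\mathbb E_s\big[\zeta_j(v)\mathbb I[v\in S_j^J]\big]
\le Cw(s)e^{-\sqrt s/16}\chi_{J,J-j-h(s)-3}.
\]
The variable $s$ has density $1/\rho_j$, and
$\rho_J/\rho_j=\lambda^{h(s)+3+m}$. Integrating and summing over $j$ and $J$, we
get
\begin{align*}
\mathbb EY_v\le{}&C\int_0^\infty w(s)e^{-\sqrt s/16}\lambda^{h(s)+3}\,ds\\
&\times\sum_J\Big(1+\sum_{m\ge0}\lambda^m\chi_{J,m}\Big).
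\end{align*}
The integral is finite, because $\lambda^{h(s)}\le\lambda\max\{1,s\}$. In the
inner sum we have $\lambda^m=(\gamma^m)^\nu$. The terms with
$\gamma^m\le2\Gamma_J(v)$ add up to at most $2(2\Gamma_J(v))^\nu$. The other
terms add up to at most $\sum_m\lambda^me^{-\gamma^m/8}<\infty$. Hence the
expected total number of triggerings is at most
\begin{align}\label{count}
Cn(1+\ln D)+C\sum_v\sum_J\Gamma_J(v)^\nu.
\end{align}
The sum of the $\Gamma_J(v)$ over $J$ telescopes and is at most $2\ln n$. Since
$\nu>1$, it follows that $\sum_J\Gamma_J(v)^\nu\le(2\ln n)^\nu$. As
$\nu\le1+\delta$, this proves (ii).
\end{pf}

\section{Formation Control with Connectivity Preservation: Self-Triggered
Controller}\label{seccontrol}

The agents run STA-1 and move through a sequence of target velocities. At time
$t$, the targets of two neighbors differ by $O(V\tau/t)$. Each transition also
cancels the displacement caused by the previous target, so errors do not
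accumulate. Let
\[
r_0=\Big\lceil\frac{7\sqrt p\,V}{K\tau\bar u}\Big\rceil,\qquad
r_m=2^mr_0,\qquad t_m=Kr_m\tau,
\]
and let $M$ be the first $m\ge0$ with $r_m\ge D$.

Changing the target at every $t_m$ would cost about $\log D$ updates. To avoid
most of them, divide the indices $m=0,1,\dots$ into consecutive groups
$I_1,I_2,\dots$, where $I_g$ has
\[
b_g=\lceil\tfrac12\log_2(g+1)\rceil
\]
elements. Let $R_g=r_m/2$ for the first $m$ in $I_g$. Then
$R_{g+1}=2^{b_g}R_g$, and $2R_g\le r_m\le R_{g+1}$ for $m\in I_g$. For
$m\in I_g$, define
\begin{align}\label{cost}
c_m(s)=\frac{\min\{s,R_g\}}{R_{g+1}}+\frac{2(s-R_g)_+}{r_m},\qquad s\ge0.
\end{align}
This function is nondecreasing and $(2/r_m)$-Lipschitz, with $c_m(0)=0$ and
$c_m(r_m)\ge1$. On $[0,R_g]$ it is the same for all $m\in I_g$.

The targets of agent $i$ are $F_0(i)=q_i(0)$,
\begin{align}\label{target}
F_{m+1}(i)=\max_{v\in\mathcal V}
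\big\{q_v(0)-Vc_m(\dist(i,v)){\bf 1}\big\}
\end{align}
for $0\le m<M$, and $F_{M+1}(i)=\bar q=\frac1n\sum_vq_v(0)$. The input is zero
on $[0,t_0)$. For $0\le m\le M$ it is
\begin{align}\label{input}
u_i(t)=\frac{F_{m+1}(i)-F_m(i)}{t_m}\times
\begin{cases}7,&t\in[t_m,\frac32t_m),\\-5,&t\in[\frac32t_m,t_{m+1}).\end{cases}
\end{align}

For the last maneuver, translate the points $x_i^*$ so that they have the same
centroid as the points $x_i(0)$, and let $y_i=x_i^*-x_i(0)$. Let $T'$ be the
smallest multiple of $\tau$ with $T'\ge\sqrt{2D\Delta/\bar u}$. Then
\begin{align}\label{final}
u_i(t_{M+1}+s)=\begin{cases}
y_i/T'^2,&0\le s<T',\\-y_i/T'^2,&T'\le s<2T',\\0,&s\ge2T'.
\end{cases}
\end{align}

\begin{theorem}\label{thmmain}
Let $\delta,\tau,\bar u>0$, and let $K$ be given by (\ref{K}). Consider the
system (\ref{double}) on a connected graph under Assumption~\ref{assum}, and
suppose that
\begin{align}\label{margin}
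8\sqrt p\,KV\tau+14p\,V^2/\bar u\le\mu.
\end{align}
Then STA-1 with the inputs (\ref{input}) and (\ref{final}) is a self-triggered
controller. Agent $i$ needs to know only $\delta,\tau,\bar u,V,\Delta$ and its
own displacements $d_{ij}$. With probability one,
\begin{description}
\item[(i)] connectivity is preserved, and $\|u_i(t)\|\le\bar u$ for all $i$ and
$t$;
\item[(ii)] the formation is reached, with common velocity $\bar q$, by time
$(4K+2)D\tau+7\sqrt{D\Delta/\bar u}$;
\item[(iii)] every agent makes at most $C\ln\bar D/\ln\ln\bar D$ updates, where
$\bar D=\max\{D,16\}$.
\end{description}
Moreover,
\begin{description}
\item[(iv)] all inter-event times are at least $\tau$, and the expected total
number of triggerings is at most $Cn(\ln n)^{1+\delta}$.
\end{description}
The constant $C$ depends only on $\delta$ and $p$.
\end{theorem}

\begin{pf}
We first check that the inputs can be computed. Suppose that no edge is lost up
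to time $t_m$. By Theorem~\ref{thmschedule}, agent $i$ then holds the records of
$B(i,r_m)$. Additional triggerings can only deliver more records, and do not
change the schedule. The agent can decide whether $m=M$, since this holds
exactly when it has all records and finds $D\le r_m$ for the first time.

If $\dist(i,v)>r_m$, the term of $v$ in (\ref{target}) is at most
$q_v(0)-V{\bf 1}\le q_i(0)$, which is the term of $i$. So the maximum can be
restricted to $B(i,r_m)$. Adding relative velocities along paths gives
$q_v(0)-q_i(0)$ for all $v$ in this ball, and hence $F_{m+1}(i)-q_i(0)$. When
$m=M$, the records also give $\bar q-q_i(0)$, $y_i$ and $T'$. Thus the inputs on
$[t_m,t_{m+1})$ use only relative data received by time $t_m$. Part (i) shows
that these inputs keep all edges up to $t_{m+1}$, so the supposition holds by
induction.

{\bf (i)} In each coordinate, all targets lie between the smallest and the
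largest initial velocity. So any two targets differ in norm by at most
$\sqrt p\,V$. The input (\ref{input}) therefore has norm at most
$7\sqrt p\,V/t_0\le\bar u$. The Lipschitz bound on $c_m$ gives
\begin{align}\label{lip}
\|F_{m+1}(i)-F_{m+1}(j)\|\le2\sqrt p\,V/r_m,\qquad(i,j)\in\mathcal E.
\end{align}
For $m=M$ the left side is zero.

Define $\psi$ by $\psi(0)=\psi'(0)=0$, $\psi''=7$ on $[0,\frac12)$ and
$\psi''=-5$ on $[\frac12,1]$. Then $\psi(1)=2$ and $\psi'(1)=1$. Also
$0\le\psi(s)\le1+s$, because $\psi$ is increasing, $\psi(\frac12)=\frac78$, and
$\psi'\ge1$ on $[\frac12,1]$.

Suppose that $x_i(t_m)=x_i(0)+t_mF_m(i)$ and $q_i(t_m)=F_m(i)$, which is true
for $m=0$. Integrating (\ref{input}) gives, on $[t_m,t_{m+1}]$,
\begin{align}\label{traj}
x_i(t)=x_i(0)+(t-\beta(t))F_m(i)+\beta(t)F_{m+1}(i),
\end{align}
where $\beta(t)=t_m\psi(t/t_m-1)\in[0,t]$. At $t_{m+1}=2t_m$ we have
$\beta=t_{m+1}$ and $\dot\beta=1$. So the two identities hold for $m+1$ as well.

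Let $(i,j)\in\mathcal E$. By (\ref{traj}), the distance of $x_i(t)-x_j(t)$ from
its initial value is at most
\[
t\max_{l\in\{m,m+1\}}\|F_l(i)-F_l(j)\|.
\]
On $[0,t_1]$, including the initial interval with zero input, this distance is
at most
\[
2t_0\sqrt p\,V\le2\sqrt p\,KV\tau+14pV^2/\bar u.
\]
On $[t_m,t_{m+1}]$ with $1\le m\le M$, (\ref{lip}) bounds it by
\[
2t_m\cdot2\sqrt p\,V/r_{m-1}=8\sqrt p\,KV\tau.
\]
By (\ref{initx}) and (\ref{margin}), all edges are kept up to $t_{M+1}$.

At time $t_{M+1}$, all velocities equal $\bar q$ and all relative positions have
their initial values. Under (\ref{final}), $x_i-x_j$ moves along the segment
from $x_i(0)-x_j(0)$ to $d_{ij}$. So its norm stays at most $\Delta$. Finally,
$\sum_iy_i=0$ and $\|y_i-y_j\|\le2\Delta$ on edges. Hence
$\|y_i\|\le2D\Delta$, and (\ref{final}) has norm at most $\bar u$.

{\bf (ii)} From time $t_{M+1}+2T'$ on, we have $x_i(t)=x_i^*+t\bar q$. Either
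$M=0$ or $r_M<2D$. Therefore
\[
t_{M+1}\le\max\{2t_0,4KD\tau\}\le4KD\tau+14\sqrt p\,V/\bar u.
\]
By (\ref{margin}) and $\mu\le\Delta$, the last term is at most
$\sqrt{14\Delta/\bar u}$. Also $2T'\le2\tau+2\sqrt{2D\Delta/\bar u}$. The bound
follows from $\sqrt{14}+2\sqrt2<7$.

{\bf (iii)} Fix an agent $i$ and a coordinate. Let $Q(s)$ be the maximum of this
coordinate of $q_v(0)$ over $v\in B(i,s)$. Call the group $I_g$ {\it quiet} if
\[
Q(R_{g+1})-Q(R_g/2)\le2^{-b_g-1}V.
\]
Let $I_g$ be quiet, and let $m\in I_g$ with $m<M$. By (\ref{cost}), a node $v$
with $R_g<\dist(i,v)\le r_m$ contributes to (\ref{target}) at most
\[
Q(R_{g+1})-2^{-b_g}V\le Q(R_g/2)-2^{-b_g-1}V.
\]
The node that attains $Q(R_g/2)$ contributes at least the right side. So the
maximum is attained in $B(i,R_g)$, where $c_m$ does not depend on $m\in I_g$.
Hence this coordinate of $F_{m+1}(i)$ is the same for all such $m$.

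The function $Q$ is nondecreasing and increases by at most $V$ in total. With
$R_0=R_1/2$, we have $[R_g/2,R_{g+1}]\subseteq[R_{g-1},R_{g+1}]$. Thus
\[
\sum_{g\ge1}\big(Q(R_{g+1})-Q(R_g/2)\big)\le2V.
\]
Let $I_L$ be the group that contains $M$. Among $I_1,\dots,I_L$, at most
$4\cdot2^{b_L}\le8\sqrt{L+1}$ groups are not quiet for the given coordinate.

Now $F_{m+1}(i)\ne F_m(i)$ is possible only if $m=M$, or $m$ is the first index
of a group, or its group is not quiet for some coordinate. The number of such
$m\le M$ is at most
\[
1+L+8p\,b_L\sqrt{L+1}=O(pL).
\]
Each of them causes at most three updates, and (\ref{final}) causes at most
three more. For all other $m$, the input (\ref{input}) is zero. Finally,
\[
\tfrac12\log_2(L!)\le b_1+\dots+b_{L-1}\le M\le\lceil\log_2D\rceil,
\]
so $L=O(\ln\bar D/\ln\ln\bar D)$.

{\bf (iv)} Besides its triggerings in STA-1, an agent triggers at $t_m$ and
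$\frac32t_m$ for $m\le M$, and three times for (\ref{final}). These $2M+5$ times
are multiples of $\tau$, since $K$ is even. The claim now follows from
Theorem~\ref{thmschedule}.
\end{pf}

\begin{remark}
For fixed parameters satisfying (\ref{margin}), Theorems~\ref{thmlower}(i)
and~\ref{thmmain}(iii) match on every graph of large diameter. So continuous
listening and knowledge of the graph cannot reduce the order of the worst-case
number of updates per agent.
\end{remark}

\begin{remark}
The growth in $D$ comes from combining connectivity preservation with relative
measurements. If communication did not depend on distance, one could take
$F_m=F_0$ for $m\le M$. If the agents measured their velocities in a common
frame in which all initial speeds are at most $V$, one could take $F_m=0$ for
$m\ge1$. In either case a constant number of updates would suffice.
\end{remark}

The controller is summarized below.

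\noindent{\it Self-Triggered Algorithm-2 (STA-2)}:
\begin{algorithmic}[1]
\State Agent $i$ starts STA-1 and sets $u_i=0$ and $m=0$;
\State Agent $i$ triggers at $t_m$;
\If{it holds all records and $D\le r_m$}
\State it applies (\ref{input}) with $F_{m+1}(i)=\bar q$, then applies
(\ref{final}), and stops;
\Else
\State it computes $F_{m+1}(i)-q_i(0)$ from (\ref{target}), applies
(\ref{input}), increases $m$ by one, and returns to Step 2;
\EndIf
\end{algorithmic}

\section{Examples}\label{secexamples}

Three analytical examples show that the other bounds in Theorem~\ref{thmmain}
leave little room for improvement. In each, $\mathcal G$ is a path and
$d_{ij}=0$. Competing controllers are $\tau$-causal and satisfy
$\|u_i\|\le\bar u$.

The first example concerns the margin. Two agents that separate at speed $V$
gain a distance of at least $V^2/(4\bar u)$ before they can stop separating,
cf.\ \cite{Yang2018}. So $\mu\ge V^2/(4\bar u)$ is necessary.

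Next, place a long path at rest along ${\bf e}$, with gaps $\Delta-\mu$. By time
$\tau/2$ each agent moves at most $\bar u\tau^2/8$. Take $\lfloor D/5\rfloor$
consecutive segments of five edges each. With positive probability, a fixed one
of them has contracted along ${\bf e}$ by at most
$\bar u\tau^2/(4\lfloor D/5\rfloor)$. Now give the initial velocity $V{\bf e}$
to all agents beyond the middle edge of this segment. The inputs of its two end
agents on $[0,\tau/2)$ do not change. Connectivity preservation then requires
\[
V\tau/2\le5\mu+\bar u\tau^2/(4\lfloor D/5\rfloor).
\]
Hence any condition that is sufficient for all $n$ implies
$\mu\ge\max\{V\tau/10,V^2/(4\bar u)\}$. This is (\ref{margin}) up to a constant
factor.

The second example concerns the time $T$ by which the formation is guaranteed to
be reached. Let $\mu\le\Delta/2$ and start at rest. If all gaps equal
$\Delta{\bf e}/2$, the end agents must close a distance $D\Delta/2$. So
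$T\ge\sqrt{D\Delta/(2\bar u)}$. Now compare the state with all gaps zero to the
state in which only the middle gap is nonzero. The end agents apply the same
inputs in both runs before time $(D-4)\tau/4$, so they cannot coincide in both.
Thus $T\ge(D-4)\tau/4$. Both terms in Theorem~\ref{thmmain}(ii) are therefore
needed.

The third example concerns the number of triggerings. On a path,
$\Gamma_J(v)$ is bounded by a constant depending only on $\delta$. By
(\ref{count}), STA-2 then uses $O(n\log n)$ expected triggerings. This matches
the lower bound for self-triggered controllers in Theorem~\ref{thmlower}(ii).

\section{Conclusions}\label{secconclusions}

For noise-free double integrators with relative measurements, piecewise constant
inputs and bounded information speed, and under the margin condition
(\ref{margin}), the worst-case number of updates per agent needed for formation
with connectivity preservation has order $\log D/\log\log D$. This order is
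attained without continuous listening and with an inter-event time independent
of the network size. The worst-case expected total number of triggerings of a
self-triggered controller lies between $\Omega(n\log n)$ and
$O(n\log^{1+\delta}n)$.

The construction establishes these orders and is not tuned for practice. Its
constants are large, its messages may contain the whole graph, and some agents
may trigger much more often than the average. It also relies on exact
measurements at time zero, and no robustness to disturbances is claimed. It
remains open whether $\delta=0$ is possible on every graph, and whether similar
triggering bounds hold for each agent with short messages.

\end{document}
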